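\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

\title{FastVine: Persistence Vineyards in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We speed up the computation of vineyards, which record how the persistence pairing of a filtered complex evolves while its cells are reordered.
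The standard algorithm, from 2006, spends $\Oh(n)$ operations on each transposition of two consecutive cells in a complex with $n$ cells.
Following a straight-line homotopy between two filtrations therefore costs $\Oh(n^3)$.
We introduce FastVine, a deterministic algorithm that processes any given sequence of $T$ transpositions with $\Oh((n^2+T)\,n^{\omega-2})$ operations over any field, where $\omega>2$ is a feasible exponent of matrix multiplication.
The whole vineyard of a straight-line homotopy then costs $\Oh(n^\omega)$, which is the best known bound for a single persistence diagram.
The algorithm adapts the two-sided divide-and-conquer approach of the FastKron quantization algorithm to a matrix whose rows and columns move.
For transpositions that arrive online, we give a second algorithm with expected amortized cost $\Oh(n^{\omega/3})$.
\end{abstract}

\section{Introduction}

Suppose we want to follow the persistent homology of data that changes over time.
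We are given a complex with $n$ cells, sorted by a function that varies continuously.
Persistent homology pairs each cell that destroys a homology class with the cell that created it.
The pairing can change only when two consecutive cells trade places, and the task is to report what happens at each such \emph{transposition}.
The resulting family of persistence diagrams is called a \emph{vineyard}.

The algorithm of \citet{cem} updates a matrix decomposition in $\Oh(n)$ operations per transposition.
A straight-line homotopy between two functions can cause $\Theta(n^2)$ transpositions, so its vineyard costs $\Oh(n^3)$.
For a single diagram, \citet{mms} lowered the cubic bound to $\Oh(n^\omega)$.
It is natural to ask whether the same is possible for vineyards, or whether a transposition can be handled in sublinear time at all.

Much faster updates are known for graphs \citep{dhp} and for time series \citep{ceho}.
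Other methods save work by skipping intermediate diagrams \citep{bdw,pp,ln}.
To our knowledge, for general complexes the exponent in the linear bound has never been improved, even when all transpositions are known in advance.

Our approach comes from neural network quantization.
\citet{fastkron} accelerate a two-sided rounding procedure in which each decision changes a matrix by a rank-one term.
Their algorithm, FastKron, rests on two observations.
First, influence travels monotonically along rows and along columns, so the problem can be halved in both directions and scheduled along anti-diagonals.
Second, updates can be postponed and then applied as two-sided matrix products, in batches that shrink with the recursion.
Persistence has the same two-sided triangular structure, with births as rows and deaths as columns.
The new difficulty is that the rows and columns move, so that pairs migrate between subproblems.

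\textbf{Contributions.}
We answer both questions above positively; see Table~\ref{tab:complexity}.
\begin{enumerate}
\item We give a deterministic algorithm, \emph{FastVine}, that processes any given sequence of $T$ transpositions in $\Oh((n^2+T)\,n^{\omega-2})$ operations.
Beyond the cost of one diagram, this is $\Oh(n^{0.372})$ per transposition.
In particular, the vineyard of a straight-line homotopy costs $\Oh(n^\omega)$.
\item We give an online algorithm, which answers each transposition before it sees the next one.
It is always correct, and its expected amortized cost is $\Oh(n^{\omega/3})$, hence $\Oh(n^{0.791})$.
\end{enumerate}

\textit{Related work.}
\citet{ck} compute a single diagram by recursively counting the pairs in rectangles.
The vector space that we attach to a rectangle is the classical Zassenhaus subquotient, which appears in persistence theory in the work of \citet{cb}.
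Section~\ref{sec:streams} is close to dynamic linear algebra with lookahead \citep{sm,bns}, to the maintenance of matrix formulas \citep{brand}, and to the WY representation \citep{wy}.
Lookahead methods spend about $n^{\omega-1}$ operations per update, which is more than the linear bound.
The main new step here is a choice of coordinates under which the subproblems of each shape and of dimension $w$ receive only $\Oh(T/w)$ updates in total.

\section{The FastVine Algorithm}
\label{sec:algorithm}

\subsection{Notation and Conventions}

We work over a field $\K$.
Field operations, zero tests and operations on indices have unit cost.
Fix any $\omega\in(2,3]$ such that $n\times n$ matrices over $\K$ can be multiplied in $\Oh(n^\omega)$ operations.
The value $\omega=2.372$ is feasible for every field \citep{advxxz}.
We use one result from exact linear algebra: in $\Oh(n^\omega)$ operations, any matrix of size at most $n\times n$ can be written as the product of an invertible lower triangular matrix, a partial permutation matrix, and an invertible upper triangular matrix \citep{mal,dps}.
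In particular, matrices can be inverted at this cost.

We write $(a,b]=\{a+1,\dots,b\}$ and $[n]=(0,n]$.
The matrix $J_r$, whose shape is determined by the context, has ones in its first $r$ diagonal entries and zeros elsewhere.
A \emph{low-rank term} is a product $xy^\top$, given by matrices $x,y$ with $\Oh(1)$ columns.
A \emph{near-identity} is an invertible matrix given as the identity plus a low-rank term.
By the Woodbury formula, the inverse of a $w\times w$ near-identity is a near-identity and can be found in $\Oh(w)$ operations.

\subsection{FastVine-naive: Two Moving Flags}
\label{sec:naive}

We solve a problem of linear algebra that contains the vineyard problem; the translation is in Section~\ref{sec:persistence}.
Let $f=(f_1,\dots,f_n)$ and $g=(g_1,\dots,g_n)$ be ordered bases of a vector space $V$, related by a given matrix through $g=fM$.
They define flags $F_i=\spn(f_1,\dots,f_i)$ and $G_j=\spn(g_1,\dots,g_j)$.
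Applying the factorization above to $M$ with its rows reversed gives the Bruhat decomposition $M=U_1\Pi U_2$, with $U_1,U_2$ upper triangular and $\Pi$ a permutation matrix.
We regard $\Pi$ as a set of $n$ \emph{points} in $[n]\times[n]$.
The vectors of $fU_1\Pi=gU_2^{-1}$ form an \emph{adapted basis} $(v_p)_{p\in\Pi}$, which means that
\begin{equation}
\label{eq:adapted}
F_i=\spn\{v_p:\row(p)\le i\},\qquad G_j=\spn\{v_p:\col(p)\le j\}.
\end{equation}
The flags determine $\Pi$, because $\dim(F_i\cap G_j)=|\Pi\cap([i]\times[j])|$.

A \emph{row move} at position $i$ exchanges $f_i$ and $f_{i+1}$.
A \emph{column move} exchanges $g_i$ and $g_{i+1}$.
Given $M$ and a sequence of $T$ moves, we must output the initial $\Pi$ and its change after every move.

\begin{algorithm}[h]
\caption{FastVine-naive (one row move at position $i$; column moves are symmetric)}
\label{alg:naive}
\begin{algorithmic}
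\State $p,q\gets$ the points in rows $i$ and $i+1$
\State $c\gets(\text{coefficient of $f_i$ in $v_q$})/(\text{coefficient of $f_i$ in $v_p$})$
\If{$c=0$ or $\col(p)<\col(q)$}
\State $v_q\gets v_q-c\,v_p$, and exchange the rows of $p$ and $q$
\Else
\State $v_p\gets v_p-c^{-1}v_q$ \Comment{$\Pi$ stays the same}
\EndIf
\State exchange $f_i$ and $f_{i+1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:naive} is essentially the update of \citet{cem}.
It preserves \eqref{eq:adapted}.
Indeed, only $F_i$ changes, and its new value is spanned by $F_{i-1}$ and $v_q-c\,v_p$.
Moreover, a vector only ever receives a multiple of a vector with a smaller column, so the spans $G_j$ are unaffected.
If each $v_p$ is stored in both bases, a move costs $\Oh(n)$.
Note that it reads two coefficients and then rewrites $\Oh(n)$ of them.
The next three subsections remove this imbalance.

\subsection{Boxes: Halving Rows and Columns}
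\label{sec:boxes}

After padding $M$ (see Appendix~\ref{app:complexity}), we may assume that $n=2^h$ with $h\ge1$, and that
\begin{equation}
\label{eq:offset}
\text{at most $T/2^k$ moves have a position divisible by $2^k$, for each $k<h$.}
\end{equation}

We split each move into two \emph{steps}.
For a row move at position $i$, the first step shrinks $F_i$ to $F_{i-1}$, and the second enlarges it to its new value.
Column moves are split in the same way.
This gives states $0,\dots,2T$, of which the even ones are the original states.
Step $t$ joins the states $t-1$ and $t$.
We call the even one of these $t^+$ and the odd one $t^-$.
Every $F_i$ and $G_j$ at state $t^-$ is contained in its counterpart at state $t^+$.

For a row move at position $i$, a basis that is adapted at $t^+$ still satisfies \eqref{eq:adapted} at $t^-$, once the point in row $i$ is shifted to row $i+1$.
The same holds for columns.
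Hence $\Pi$ is defined at all states, and \emph{each step shifts exactly one point by one unit}, between positions $i$ and $i+1$.

A \emph{box} is a product $\beta=R\times C$ of dyadic intervals $R=(a,b]$ and $C=(c,d]$.
Its \emph{level} is $(p,q)$ if $|R|=n/2^p$ and $|C|=n/2^q$.
At each state we attach to it the space
\[
X_\beta=\frac{F_b\cap G_d}{(F_a\cap G_d)+(F_b\cap G_c)}.
\]
By \eqref{eq:adapted}, the classes of the adapted basis vectors with points in $\beta$ form a basis of $X_\beta$.
So the dimensions of the $1\times1$ boxes describe $\Pi$.
At every state, $\dim X_\beta$ is at most the \emph{width} $w_\beta:=2\min(|R|,|C|)$.

Let $R_0,R_1$ be the first and second half of $R$, and define $C_0,C_1$ likewise.
The boxes $R_x\times C$ and $R\times C_y$ are the \emph{halves} of $\beta$, and the boxes $R_x\times C_y$ are its \emph{quarters}.
The identity of $V$ induces exact sequences
\begin{equation}
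\label{eq:links}
0\to X_{R_0\times C}\to X_\beta\to X_{R_1\times C}\to0,
\qquad
0\to X_{R\times C_0}\to X_\beta\to X_{R\times C_1}\to0 .
\end{equation}
We call these maps \emph{links}.
If $P,Q\subseteq X_\beta$ are the images of the two injections, then the four quarters have the spaces
\begin{equation}
\label{eq:quarters}
P\cap Q,\qquad P/(P\cap Q),\qquad Q/(P\cap Q),\qquad X_\beta/(P+Q).
\end{equation}
Both claims are immediate in an adapted basis.
Thus level $(p+1,q+1)$ can be computed from the levels $(p,q)$, $(p+1,q)$ and $(p,q+1)$, without returning to $V$.
We can sweep through the grid of levels one anti-diagonal at a time.

For each step $t$, the identity of $V$ also induces a map $\alpha_\beta\colon X_\beta(t^-)\to X_\beta(t^+)$, and these maps commute with the links.
In the common adapted basis, $\alpha_\beta$ keeps a basis vector if its point lies in $\beta$ at both states, and sends it to zero otherwise.
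Call the step an \emph{event} of $\beta$ if the shifted point enters or leaves $\beta$.
Then $\alpha_\beta$ is an isomorphism except at events.
At an event, it has full rank and the two dimensions differ by one.
By \eqref{eq:offset}, wide boxes have few events.

\subsection{Streams: Divide-and-Conquer Propagation of Updates}
\label{sec:streams}

Handling an event directly costs $\Oh(w^2)$ in a box of width $w$, which would again give $\Oh(n)$ per move.
We therefore treat events in batches.
A \emph{stream} of length $m$ is a sequence of matrices $A(0),\dots,A(m)$, stored as $A(0)$ together with low-rank terms $A(t)-A(t-1)=x_ty_t^\top$.

\begin{lemma}
\label{lem:streams}
For streams of length $m$ and matrices of size at most $w\times w$, each of the following can be computed in $\Oh((m+w)\,w^{\omega-1})$ operations:
\begin{enumerate}
\item[(a)] all products $A(t)u_t$ and $A(t-1)u_t$, for a stream $A$ and given vectors $u_1,\dots,u_m$;
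\item[(b)] the sum or the product of two streams, as a stream;
\item[(c)] the streams $E_t\cdots E_1$ and $E_1\cdots E_t$ and their inverses, for given near-identities $E_t$;
\item[(d)] the ranks $r(t)$ of a stream $A$, and invertible streams $S,S'$ with $S(t)A(t)S'(t)=J_{r(t)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:streams}.
Only part (d) has feedback, because the pivots chosen at one update alter all later updates.
Algorithm~\ref{alg:normalize} resolves it with the recursion of FastKron.

\begin{algorithm}[h]
\caption{Normalize$(k,l)$ (processes the updates $k+1,\dots,l$)}
\label{alg:normalize}
\begin{algorithmic}
\If{$l=k+1$}
\State \Return near-identities $E_l,E_l'$ with $E_l\,(J_{r(k)}+x_ly_l^\top)\,E_l'=J_{r(l)}$ \Comment{Lemma~\ref{lem:base}}
\Else
\State $s\gets\lfloor(k+l)/2\rfloor$
\State $(E,E')\gets\text{Normalize}(k,s)$ \Comment{earlier updates}
\State $x_t\gets Ex_t$ and $y_t^\top\gets y_t^\top E'$ for all $t\in(s,l]$ \Comment{propagate in one batch}
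\State $(\bar E,\bar E')\gets\text{Normalize}(s,l)$ \Comment{later updates}
\State \Return $(\bar EE,\;E'\bar E')$, each stored as the identity plus a term of rank $\Oh(l-k)$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{FastVine: Combining Boxes and Streams}

We would like to evaluate \eqref{eq:quarters} with streams.
In arbitrary coordinates, however, an update of a box disturbs the matrices of all four quarters, and the updates multiply from level to level.
To prevent this, each box needs coordinates that stand still between its own events.

A \emph{frame} for $\beta$ consists of linear maps $\iota_\beta\colon X_\beta\to\K^{w_\beta}$ and $\rho_\beta\colon\K^{w_\beta}\to X_\beta$ at each state, with $\rho_\beta\iota_\beta=\mathrm{id}$, such that at every step $t$:
\begin{enumerate}
\item[(F1)] $\alpha_\beta=\rho_\beta(t^+)\,\iota_\beta(t^-)$;
\item[(F2)] the maps $\iota_\beta(t^+)\alpha_\beta-\iota_\beta(t^-)$ and $\alpha_\beta\rho_\beta(t^-)-\rho_\beta(t^+)$ have rank at most one, and they vanish unless $t$ is an event of $\beta$.
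\end{enumerate}
The \emph{matrix} of a map $\varphi\colon X_\beta\to X_\gamma$ is $\iota_\gamma\varphi\rho_\beta$.
We write $e_\beta=\iota_\beta\rho_\beta$ for the matrix of the identity.

\begin{lemma}
\label{lem:frames}
Let $\varphi\colon X_\beta\to X_\gamma$ be a link or an identity.
In one step its matrix changes by a term of rank at most two, and it changes only at events of $\beta$ or $\gamma$.
\end{lemma}

\begin{proof}
Since $\varphi(t^+)\alpha_\beta=\alpha_\gamma\varphi(t^-)$, the matrix at $t^+$ minus the matrix at $t^-$ equals
\[
\iota_\gamma(t^+)\varphi(t^+)\bigl[\rho_\beta(t^+)-\alpha_\beta\rho_\beta(t^-)\bigr]
+\bigl[\iota_\gamma(t^+)\alpha_\gamma-\iota_\gamma(t^-)\bigr]\varphi(t^-)\rho_\beta(t^-).
\]
Now apply (F2).
\end{proof}

The algorithm never stores the frames themselves.
It stores a \emph{record} for each box $\beta$.
The record lists the events of $\beta$ and the dimensions of $X_\beta$ between them.
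It also holds streams for $e_\beta$ and for the links between $\beta$ and the at most two boxes of which $\beta$ is a half.
Only nonzero increments are stored, each with its step number.
Records of boxes with $R=[n]$ or $C=[n]$ can be written down directly.
All others come from a procedure Refine, which evaluates \eqref{eq:quarters} and then changes coordinates to obtain frames.
Appendix~\ref{app:equivalence} specifies it and proves the next theorem.

\begin{algorithm}[h]
\caption{FastVine}
\label{alg:fastvine}
\begin{algorithmic}
\State {\bfseries Input:} an invertible $M\in\K^{n\times n}$ and $T$ moves, with $n=2^h$ and \eqref{eq:offset}
\State write down the records of all boxes of level $(p,0)$ or $(0,q)$
\For{$k=0$ {\bfseries to} $2h-2$} \Comment{anti-diagonals of the grid of levels}
\For{each box $\beta$ of level $(p,q)$ with $p+q=k$ and $p,q<h$}
\State records of the quarters of $\beta\gets\text{Refine}(\text{records of $\beta$ and its halves})$
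\EndFor
\EndFor
\State {\bfseries Output:} $\Pi$ and its changes, read from the records of the $1\times1$ boxes
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:equiv}
On every input, FastVine and FastVine-naive report the same sequence of permutations.
\end{theorem}

\subsection{Computational Complexity}

\begin{table}[h]
\caption{Asymptotic cost of computing a vineyard on $n$ cells. The cost per transposition is amortized and excludes an initial $\Oh(n^\omega)$. The bounds for FastVine-online hold in expectation.}
\label{tab:complexity}
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Algorithm & Online & Per transposition & Straight-line homotopy\\
\midrule
Recomputation \citep{mms} & yes & $n^\omega$ & $n^{2+\omega}$\\
\citet{cem} & yes & $n$ & $n^3$\\
\textbf{FastVine-online} & yes & $n^{\omega/3}$ & $n^{2+\omega/3}$\\
\textbf{FastVine} & no & $n^{\omega-2}$ & $n^\omega$\\
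\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{theorem}
\label{thm:cost}
FastVine uses $\Oh((n^2+T)\,n^{\omega-2})$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:complexity}.
In short, a level of width $w$ has $\Oh(T/w)$ events of cost $\Oh(w^{\omega-1})$ each, and the widest levels dominate the sum.
Since the algorithm can be restarted after every $n^2$ moves, it needs to know only that many moves in advance.
With $\omega=3$ we recover the classical bound, so the gain depends on fast matrix multiplication.
We make no claim about practical running times.

\section{From Flags to Vineyards}
\label{sec:persistence}

Let $D\in\K^{n\times n}$ be the boundary matrix of a filtered complex, with rows and columns in the current order of the cells.
Let $r(i,j)$ be the rank of the submatrix of $D$ with rows $(i,n]$ and columns $[j]$.
The pairing lemma of \citet{cem} states that the cells at positions $i<j$ are paired if and only if
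\begin{equation}
\label{eq:pairing}
r(i-1,j)-r(i,j)-r(i-1,j-1)+r(i,j-1)=1 .
\end{equation}
It holds over any field, since left-to-right column additions preserve these ranks.

\begin{corollary}
\label{cor:vineyard}
Given a filtered complex with $n$ cells and a sequence of $T$ transpositions, the initial persistence pairing and all of its changes can be computed in $\Oh((n^2+T)\,n^{\omega-2})$ operations.
The vineyard of a straight-line homotopy between two filtration functions can be computed in $\Oh(n^\omega)$ operations.
\end{corollary}

\begin{proof}
Let $f$ be the standard basis of $\K^{2n}$, and let $g$ consist of the columns of
\[
M=\begin{pmatrix}I&0\\ D&I\end{pmatrix}.
\]
Simulate a transposition at position $i$ by a row move at $n+i$ and a column move at $i$.
After each transposition, the projection of $G_j$ to $V/F_{n+i}$ has rank $r(i,j)$, for $0\le i,j\le n$.
Hence $\dim(F_{n+i}\cap G_j)=j-r(i,j)$.
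Taking differences in both $i$ and $j$ shows that $(n+i,j)\in\Pi$ if and only if \eqref{eq:pairing} holds.
Now apply Theorems~\ref{thm:equiv} and~\ref{thm:cost}.

In a straight-line homotopy, the value of each cell is an affine function of time.
With ties broken by symbolic perturbation, any two cells trade places at most once.
So $T\le\binom n2$, and a plane sweep lists the transpositions with $\Oh(n^2\log n)$ operations on the function values.
\end{proof}

The proof does not use $D^2=0$.
It applies equally to the ranks $r(i,j)$ of an arbitrary matrix whose rows and columns are reordered independently.

\section{Answering Moves Online}
\label{sec:online}

FastVine looks ahead, whereas the algorithm of \citet{cem} does not.
In this section we show that postponing updates also breaks the linear bound without lookahead.

Let $U^{(f)}$ and $U^{(g)}$ hold the coordinates of the adapted basis with respect to $f$ and $g$.
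When the points are sorted by row and by column, respectively, both matrices are upper triangular.
Algorithm~\ref{alg:naive} reads only entries on or next to their diagonals.

\textbf{Diagonal Blocks.}
We cut the positions into blocks of length $s$, with a random offset, and keep only the diagonal blocks of the two matrices up to date.
By triangularity, a move inside a block can be carried out on this data alone, at cost $\Oh(s)$.

\textbf{Postponed Updates.}
All other entries are represented by a snapshot and a log of updates, as in the lazy schemes of \citet{sank}.
A move between two blocks needs one row of the matrix and one column of its inverse, and both are obtained by replaying the log.
This happens with probability $1/s$.

\textbf{Rebuilding.}
After $s^2$ moves we discard everything and compute a new adapted basis.
The expected amortized cost of a move is then $\Oh(s+(n+s^2)/s+n^\omega/s^2)$.
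We call the algorithm with $s=\lceil n^{\omega/3}\rceil$ \emph{FastVine-online}.
Appendix~\ref{app:online} gives the details.

\begin{theorem}
\label{thm:online}
After $\Oh(n^\omega)$ operations of preprocessing, FastVine-online correctly answers each of $T$ moves before receiving the next one, with $\Oh(Tn^{\omega/3})$ operations in expectation.
The moves may depend on the earlier answers.
The same holds for transpositions in a filtered complex with $n$ cells.
\end{theorem}

We do not know whether the online exponent $\omega/3$ can be lowered to $\omega-2$.

\appendix

\section{Equivalence Proof}
\label{app:equivalence}

FastVine-naive is correct by Section~\ref{sec:naive}, and the dimensions of the $1\times1$ boxes describe $\Pi$.
To prove Theorem~\ref{thm:equiv}, it therefore suffices to construct one frame for every box and to show that FastVine computes the corresponding records.
A box of level $(p,q)$ with $p,q\ge1$ is a quarter of exactly one box, so its frame is defined once.
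The records that Refine reads are initial records or were produced on earlier anti-diagonals.

\subsection{Initial Records}

Let $\beta=R\times[n]$ with $R=(a,b]$.
Then $X_\beta=F_b/F_a$.
The members of $f$ that lie in $F_b$ and not in $F_a$ give a basis of it; call them \emph{present}.
In each step at most one vector arrives or departs, and these steps are the events of $\beta$.
Give each present vector a slot in $[w_\beta]$, which it keeps until it departs.
An arriving vector takes any free slot.
Let $\iota_\beta$ send each present vector to the unit vector of its slot.
Let $\rho_\beta$ reverse this and vanish on the free slots.
Conditions (F1) and (F2) hold, since a vector that is present at only one of $t^+,t^-$ has a slot that is free at the other.
The links between such boxes are partial permutation matrices, which match the two slots of each vector present in both boxes.

Boxes $[n]\times C$ are treated in the same way, using $g$.
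For the box $[n]\times[n]$ we keep the frame defined by $f$.
Accordingly, its links with $[n]\times C_0$ and $[n]\times C_1$ are multiplied by the constant matrices $M$ and $M^{-1}$, padded with zeros.

\subsection{The Procedure Refine}

Fix $\beta=R\times C$, and write $X,w,\iota,\rho,e$ for its space, width, frame and identity matrix.
Let $A,A'$ be the matrices of the injection and the surjection in the first sequence of \eqref{eq:links}, and let $B,B'$ be those of the second.
Call a step \emph{relevant} if it is an event of a half of $\beta$.
All events of $\beta$ and of its quarters are relevant.
By Lemma~\ref{lem:frames}, the matrices $A,A',B,B',e$, and $e_\eta$ for the halves $\eta$, are constant across all other steps.
We treat them as streams indexed by the relevant steps.

For any stream $Y$, parts (d) and (b) of Lemma~\ref{lem:streams} give a stream $Y^\dagger=S'J_r^\top S$ with $YY^\dagger Y=Y$.
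Then $I-Y^\dagger Y$ has image $\ker Y$, and $I-YY^\dagger$ has kernel $\operatorname{im}Y$.

\textbf{Subquotients.}
Let $\gamma$ be a half or a quarter of $\beta$.
Let $N_\gamma\subseteq X$ be the image of the numerator of $X_\gamma$.
The identity of $V$ induces a surjection $\cl_\gamma\colon N_\gamma\to X_\gamma$, whose kernel we call $Z_\gamma$.
Indeed, in an adapted basis, $N_\gamma$ is spanned by the vectors whose points lie in $\beta$ and do not exceed the last row or the last column of $\gamma$.
The map $\cl_\gamma$ keeps those with points in $\gamma$ and annihilates the others.
Since all maps are induced by the identity of $V$, the map $\alpha_\beta$ sends $N_\gamma(t^-)$ into $N_\gamma(t^+)$, and there $\cl_\gamma\alpha_\beta=\alpha_\gamma\cl_\gamma$.

We will compute streams $\lambda_\gamma$ and $\mu_\gamma$ such that, for all $z\in\K^{w_\gamma}$ and $u\in N_\gamma$,
\begin{equation}
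\label{eq:lift}
\lambda_\gamma z\in\iota N_\gamma,
\qquad
\cl_\gamma(\rho\lambda_\gamma z)=\rho_\gamma z,
\qquad
\mu_\gamma\,\iota u=\iota_\gamma\cl_\gamma(u).
\end{equation}
This is enough.
Let $\varphi\colon X_\gamma\to X_\eta$ be an identity, or a link in either direction between a half and a quarter.
Then $N_\gamma\subseteq N_\eta$, and $\varphi\cl_\gamma=\cl_\eta$ on $N_\gamma$.
By \eqref{eq:lift},
\begin{equation}
\label{eq:output}
\text{the matrix of $\varphi$ is }\mu_\eta\lambda_\gamma .
\end{equation}

\textbf{Halves.}
For $\eta=R_0\times C$ we have $N_\eta=P$, and we set $\lambda_\eta=A$ and $\mu_\eta=e_\eta A^\dagger$.
The first two conditions of \eqref{eq:lift} hold by the definition of $A$.
For $u\in P$ we have $AA^\dagger\iota u=\iota u$.
Since $\iota$ and the link are injective, this gives $\rho_\eta A^\dagger\iota u=\cl_\eta(u)$, and the third condition follows.

For $\eta=R_1\times C$ we have $N_\eta=X$ and $A'=\iota_\eta\cl_\eta\rho$.
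We set $\lambda_\eta=e(A')^\dagger e_\eta$ and $\mu_\eta=A'$.
The first and third conditions are clear.
The vector $e_\eta z$ lies in the image of $A'$, so $A'(A')^\dagger e_\eta z=e_\eta z$.
Applying $\rho_\eta$ gives the second condition.
The two column halves are handled in the same way with $B,B'$.

\textbf{Provisional Coordinates for Quarters.}
Put $Y=B'A$.
For each quarter $\gamma$, the following table gives a stream $U$ with image $\iota N_\gamma$ and a stream $W$ with $\ker W\cap\iota N_\gamma=\iota Z_\gamma$.
Both properties follow from $\operatorname{im}A=\ker A'\cap\iota X=\iota P$ and $\operatorname{im}B=\ker B'\cap\iota X=\iota Q$.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
$\gamma$ & $N_\gamma$ & $Z_\gamma$ & $U$ & $W$\\
\midrule
$R_0\times C_0$ & $P\cap Q$ & $0$ & $A(I-Y^\dagger Y)$ & $I$\\
$R_0\times C_1$ & $P$ & $P\cap Q$ & $A$ & $B'$\\
$R_1\times C_0$ & $Q$ & $P\cap Q$ & $B$ & $A'$\\
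$R_1\times C_1$ & $X$ & $P+Q$ & $e$ & $(I-YY^\dagger)B'$\\
\bottomrule
\end{tabular}
\end{center}
Fix $\gamma$, and compute $S(WU)S'=J_d$ by Lemma~\ref{lem:streams}(d).
Then $d=\dim X_\gamma$, which also tells us the events of $\gamma$.
Define
\[
\lambda=US'J_d\in\K^{w\times w_\gamma},
\qquad
\mu=J_dSWe\in\K^{w_\gamma\times w}.
\]
Since $eU=U$, we have $\mu\lambda=J_d$.
Let $j\colon\K^d\to\K^{w_\gamma}$ be the inclusion of the first $d$ coordinates.
Only the first $d$ rows of $SWU$ are nonzero, so the restriction of $\mu\iota$ to $N_\gamma$ has kernel $Z_\gamma$ and image $j\K^d$.
It therefore identifies $X_\gamma$ with $\K^d$.
We use this identification from now on, so that
\begin{equation}
\label{eq:provisional}
\mu\,\iota u=j\cl_\gamma(u)\quad(u\in N_\gamma),
\qquad
\cl_\gamma(\rho\lambda z)=j^\top z\quad(z\in\K^{w_\gamma}).
\end{equation}

\textbf{Frames for Quarters.}
Consider a step $t$, and mark values at $t^\pm$ by a subscript $\pm$.
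By \eqref{eq:provisional}, by (F1) for $\beta$, and by $\mu e=\mu$ and $e\lambda=\lambda$,
\[
\alpha_\gamma
=j_+^\top\mu_+\iota_+\,\alpha_\beta\,\rho_-\lambda_-j_-
=j_+^\top\mu_+\lambda_-j_-
=j_+^\top j_-+j_+^\top\mu_+(\lambda_--\lambda_+)j_- .
\]
If the step is not relevant, this is the identity, and we put $H_t=I$.
Otherwise it is $J_{\min(d_+,d_-)}$ plus a low-rank term, and Lemma~\ref{lem:streams}(a) computes these terms for all relevant steps.
Recall that $\alpha_\gamma$ has full rank.
So Lemma~\ref{lem:base} gives near-identities with $E\alpha_\gamma E'=j_+^\top j_-$.
Define the $w_\gamma\times w_\gamma$ near-identity
\[
H_t=\diag(E^{-1},I)\,\diag(E'^{-1},I).
\]
In both cases $j_+^\top H_tj_-=\alpha_\gamma$, and $H_t$ is block diagonal with a first block of size $\max(d_+,d_-)$ followed by an identity block.

Define invertible matrices $\Gamma$ by $\Gamma(0)=I$ and $\Gamma_-=\Gamma_+H_t$ at every step.
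Then $\Gamma(t)=\Gamma(t-1)H_t^{\pm1}$, so Lemma~\ref{lem:streams}(c) gives the streams $\Gamma$ and $\Gamma^{-1}$.
We claim that
\[
\iota_\gamma=\Gamma j,\qquad\rho_\gamma=j^\top\Gamma^{-1}
\]
is a frame.
Clearly $\rho_\gamma\iota_\gamma=\mathrm{id}$, and (F1) is the equation $j_+^\top H_tj_-=\alpha_\gamma$.
The two maps in (F2) are
\[
\Gamma_+\,(j_+j_+^\top-I)\,H_tj_-
\qquad\text{and}\qquad
j_+^\top H_t\,(j_-j_-^\top-I)\,\Gamma_-^{-1}.
\]
By the block structure of $H_t$, each has rank at most $|d_+-d_-|$.
This number is one at events of $\gamma$ and zero otherwise, which proves the claim.

\textbf{Output.}
By \eqref{eq:provisional}, the streams $\lambda_\gamma=\lambda\Gamma^{-1}$ and $\mu_\gamma=\Gamma\mu$ satisfy \eqref{eq:lift}.
Formula \eqref{eq:output} now yields all streams in the records of the quarters.
Finally, we reduce each increment to a factorization of minimal rank, in $\Oh(w)$ operations, and discard those that are zero.
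By Lemma~\ref{lem:frames}, the remaining increments have rank at most two and occur only at events of the boxes involved.
This completes the description of Refine and the proof of Theorem~\ref{thm:equiv}. \qed

\section{Stream Proofs}
\label{app:streams}

\begin{lemma}
\label{lem:base}
Given $J_r$ plus a low-rank term $xy^\top$, of size at most $w\times w$, one can find $r'$ and near-identities $E,E'$ with $E(J_r+xy^\top)E'=J_{r'}$ in $\Oh(w)$ operations.
\end{lemma}

\begin{proof}
Let $x,y$ have $k=\Oh(1)$ columns.
Given a set of coordinates, Gaussian elimination on these coordinates makes $k$ vectors vanish on all but $k$ prescribed members of the set.
It uses $\Oh(k)$ swaps and rank-one transformations, so it is a near-identity and costs $\Oh(w)$.
We call this \emph{concentrating} the vectors.
If the set has at most $k$ members, there is nothing to do.

First, concentrate $x$ within $(0,r]$ on the last $k$ coordinates, and apply the inverse transformation on the right.
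This preserves $J_r$.
Second, concentrate $y$ within $(0,r-k]$ on the last $k$ coordinates, and apply the inverse transformation on the left.
This preserves $J_r$, and it preserves $x$, which vanishes on those coordinates.
Third, among the coordinates beyond $r$, concentrate $x$ and $y$ separately on the first $k$.
This again preserves $J_r$.
The matrix is now block diagonal, with an identity block, a block of size at most $3k\times3k$, and a zero block.
Reduce the middle block in $\Oh(1)$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:streams}]
Cut the stream into slabs of at most $w$ updates.
Given a stream at the start of a slab, one matrix product gives it explicitly at the end of the slab.
It thus suffices to handle one slab in $\Oh(w^\omega)$ operations.
Transposing a stream is free.

(a) We have $A(t)u_t=A(0)u_t+\sum_{s\le t}x_s(y_s^\top u_t)$.
Compute all $y_s^\top u_t$ with one matrix product, erase those with $s>t$, and finish with two more products.
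For $A(t-1)u_t$, also erase those with $s=t$.

(b) Sums are immediate.
If $A$ and $B$ have the increments $x_ty_t^\top$ and $x_t'y_t'^\top$, then $AB$ has the increment $x_t\,(y_t^\top B(t))+(A(t-1)x_t')\,y_t'^\top$.
The bracketed factors come from (a).

(c) Let $E_t=I+x_ty_t^\top$ and $Z(t)=E_tZ(t-1)$.
The increment of $Z$ is $x_tz_t^\top$, where
\[
z_t^\top=y_t^\top Z(t-1)=y_t^\top Z(0)+\sum_{s<t}(y_t^\top x_s)\,z_s^\top .
\]
This is a unit triangular system of size $\Oh(w)$ with at most $w$ right-hand sides.
The other three streams are obtained by inverting or transposing the factors.

(d) The matrices $S(0),S'(0)$ of the first slab come from the triangular factorization of $A(0)$.
At the start of a slab, replace each $x_t$ by $S(0)x_t$ and each $y_t^\top$ by $y_t^\top S'(0)$.
Then run Algorithm~\ref{alg:normalize} on the slab, and define $S(t)=E_tS(t-1)$ and $S'(t)=S'(t-1)E_t'$.

By induction, when Normalize$(k,l)$ is called, every update $t\in(k,l]$ has been multiplied by $S(k)$ on the left and by $S'(k)$ on the right.
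The call returns $E_l\cdots E_{k+1}$ and $E_{k+1}'\cdots E_l'$.
At a leaf, the matrix $J_{r(k)}+x_ly_l^\top$ therefore equals $S(k)A(l)S'(k)$, and so $S(l)A(l)S'(l)=J_{r(l)}$.
The streams $S,S'$ are then obtained from (c).

A call with $b=l-k\le w$ performs $\Oh(1)$ matrix products in which one dimension is at most $w$ and the other two are $\Oh(b)$.
This costs $\Oh(wb^{\omega-1})$, or $\Oh(wb^{\omega-2})$ for each of its updates.
Along the calls that contain a given update, these charges decrease geometrically, so they sum to $\Oh(w^{\omega-1})$.
\end{proof}

\section{Complexity Proofs}
\label{app:complexity}

Here we prove Theorem~\ref{thm:cost}.

\textbf{Padding.}
Let $n_0$ be the original dimension, and let $h\ge1$ be minimal with $2^{h-1}\ge n_0$.
Each residue class modulo $2^{k}$ splits into two classes modulo $2^{k+1}$.
Starting from $k=0$, always keep a class that contains the positions of at most half of the remaining moves.
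Choose $o\in\{0,\dots,2^{h-1}-1\}$ such that $-o$ lies in the class kept modulo $2^{h-1}$.
Replace $M$ by $\diag(I_o,M,I)$, of size $n=2^h\le4n_0$, and add $o$ to all positions.
This shifts $\Pi$, adds fixed points on the diagonal, and ensures \eqref{eq:offset}.
It costs $\Oh(n^2+T)$.

\textbf{Initial Records.}
A level $(p,0)$ or $(0,q)$ of width $w$ has $\Oh(n/w)$ boxes and, by \eqref{eq:offset}, $\Oh(T/w)$ events.
Writing its streams costs $\Oh(nw+T)$, which sums to $\Oh(n^2+T\log n)$.
The two multiplications by $M^{\pm1}$ cost $\Oh((T/n+n)\,n^{\omega-1})$ by Lemma~\ref{lem:streams}.

\textbf{One Call of Refine.}
Suppose $\beta$ has width $w$ and $m_\beta$ relevant steps.
We list these steps by merging four sorted lists.
Refine then applies Lemma~\ref{lem:streams} a fixed number of times and spends $\Oh(w)$ further operations per relevant step.
The increments of its inputs have rank at most two at every level, so the constants do not grow with the level.
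The call costs $\Oh((m_\beta+w)\,w^{\omega-1})$.

\textbf{One Level.}
Consider a level with $\min(|R|,|C|)=2^k$, where $1\le k\le h$.
It has at most $n^2/4^k$ boxes, each of width $2^{k+1}$.
A step can be relevant for one of them only if its position is divisible by $2^{k-1}$.
By \eqref{eq:offset}, there are at most $4T/2^k$ such steps.
Each of them shifts one point, so it is relevant for at most two boxes of the level.
Hence $\sum_\beta m_\beta\le8T/2^k$, and the level costs
\[
\Oh\Bigl(\frac{T}{2^k}\,2^{k(\omega-1)}+\frac{n^2}{4^k}\,2^{k\omega}\Bigr)
=\Oh\bigl((n^2+T)\,2^{k(\omega-2)}\bigr).
\]

\textbf{FastVine Total Cost.}
There are $2(h-k)+1$ levels for each $k$.
Since $\omega>2$,
\[
\sum_{k=1}^h\bigl(2(h-k)+1\bigr)\,2^{k(\omega-2)}
\le n^{\omega-2}\sum_{i\ge0}(2i+1)\,2^{-i(\omega-2)}
=\Oh(n^{\omega-2}).
\]
Finally, the $\Oh(T)$ events of the $1\times1$ boxes are bucketed by step in $\Oh(n^2+T)$ operations.
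The total is $\Oh((n^2+T)\,n^{\omega-2})$. \qed

\section{The Online Algorithm in Detail}
\label{app:online}

Here we prove Theorem~\ref{thm:online}.
The statement on filtered complexes follows from the one on moves by the reduction in Corollary~\ref{cor:vineyard}.

\textbf{Data.}
Choose $o$ uniformly modulo $s$, and cut $[n]$ into blocks after each position congruent to $o$.
A \emph{phase} consists of $s^2$ moves.
At its start we compute an adapted basis, the matrices $U_0^{(f)},U_0^{(g)}$, and their inverses, in $\Oh(n^\omega)$ operations.
During the phase we simulate Algorithm~\ref{alg:naive}.
We store both orders, the points, the diagonal blocks of $U^{(f)}$ and $U^{(g)}$, and the log of elementary column operations $E_1,\dots,E_k$, where $k\le s^2$.

If rows and columns are indexed by the vectors rather than by their positions, then $U^{(f)}=U_0^{(f)}E_1\cdots E_k$.
Hence a row of $U^{(f)}$ can be computed in $\Oh(n+s^2)$ operations.
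The same is true for a column of $(U^{(f)})^{-1}=E_k^{-1}\cdots E_1^{-1}(U_0^{(f)})^{-1}$.
We describe a row move at position $i$; column moves are symmetric.

\textbf{Updating $U^{(g)}$.}
The move adds to one adapted vector a multiple of another one with a smaller column.
If both columns lie in the same block, we update that diagonal block in $\Oh(s)$ operations.
Otherwise the added vector has zero coordinates on the block of the receiving vector, and no diagonal block changes.

\textbf{Updating $U^{(f)}$ Within a Block.}
Suppose that $i$ and $i+1$ lie in the same block.
Then the coefficient $c$ can be read from that diagonal block.
We update and reorder it in $\Oh(s)$ operations, and the other diagonal blocks do not change.

\textbf{Updating $U^{(f)}$ Across a Cut.}
Otherwise we obtain $c$ by computing the row of $f_i$, and we record the move.
Only the two diagonal blocks that meet at the cut change.
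Both remain upper triangular, so it is enough to recompute the first row of the later block and the last column of the earlier one.
The former is part of a row of the new $U^{(f)}$.
For the latter, write the earlier block and the last column of its inverse as
\[
\begin{pmatrix}U'&z\\0&\delta\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\zeta\\ \delta^{-1}\end{pmatrix},
\]
where $U'$ is unchanged by the move.
A diagonal block of the inverse of a triangular matrix is the inverse of the corresponding diagonal block.
So $\zeta$ and $\delta$ can be read from one column of the new $(U^{(f)})^{-1}$.
Then $z=-\delta\,U'\zeta$.
Altogether this case costs $\Oh(n+s^2)$.

\textbf{Total Cost.}
The answers are determined by the flags, so they do not depend on $o$.
Hence neither do the moves, and each move crosses a cut with probability $1/s$.
After the initial preprocessing, the expected cost of $T$ moves is
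\[
\Oh\Bigl(T\Bigl(s+\frac{n+s^2}{s}+\frac{n^\omega}{s^2}\Bigr)\Bigr)=\Oh(Tn^{\omega/3}),
\]
because $s=\lceil n^{\omega/3}\rceil$ and $s^2\ge n$. \qed

\end{document}
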